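\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Was}{\mathcal{W}_2}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\TV}{TV}

\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{kor}[defi]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[defi]{Remark}

\begin{document}

\title{A Brenier Theorem for Vector-valued\\ Generalised Langevin Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The matrix $\Theta$ in the Langevin equation $dU_t=-\Theta U_t\,dt+dG_t$, where $G$ is a general noise with stationary increments, can be estimated from lagged covariances of $U$. We ask whether the law of $U$ at a single time is enough. We show that the stationary covariance is a monotone function of the positive definite matrix $\Theta$, and we characterise the noises for which every positive definite covariance comes from exactly one $\Theta$. We then replace $\Theta U_t$ by the gradient of an arbitrary convex potential $V$. Under a moment condition on the H\"older norm of $G$, every non-degenerate square-integrable law $\mu$ admits a potential whose stationary law is below $\mu$ in the convex order and gives $V$ the same mean as $\mu$ does. Under a variance and a support condition, both satisfied by all fractional Brownian motions, this potential is unique up to a constant and continuous in $\mu$. The noise $G_t=t\xi$ gives Brenier's optimal transport map, and Brownian motion gives the log-concave maximum likelihood projection. For fractional noise it follows that the stationary law identifies a convex potential, and we obtain a consistent nonparametric drift estimator that needs neither tuning parameters nor the time order of the observations.
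\end{abstract}

\section{Introduction}

This article concerns an inverse problem for the $n$-dimensional Langevin equation
\begin{equation}\label{eq:linear}
dU_t=-\Theta U_t\,dt+dG_t,\qquad t\in\R,
\end{equation}
where $\Theta$ is a symmetric positive definite matrix and $G$ has stationary increments, and for its nonlinear version
\begin{equation}\label{eq:langevin}
dU_t\in-\partial V(U_t)\,dt+dG_t,\qquad t\in\R,
\end{equation}
where $V$ is convex. We fix the noise, prescribe the law of $U_0$, and look for the drift.

Voutilainen, Viitasaari, Ilmonen, Torres and Tudor \cite{VVITT}, extending \cite{Viitasaari}, studied \eqref{eq:linear} in the opposite direction: they fixed $\Theta$ and represented stationary processes by a suitable choice of $G$. They also showed that $\Theta$ solves an algebraic Riccati equation whose coefficients are built from the noise variance and the lagged covariances $\gamma(s)=\E(U_sU_0^\top)$, $0\le s\le t$. Our starting point is the simplest instance of that equation. If $G_t=t\xi$ for a random vector $\xi$, it reads $\Theta\gamma(0)\Theta=\mathrm{cov}(\xi)$. No lags remain, and this is the equation for the optimal transport map between two Gaussian laws. Its nonlinear form is Brenier's theorem \cite{Brenier}, which produces a convex $V$ with $\xi\in\partial V(U_0)$ and with a prescribed law of $U_0$. It is natural to ask how much of this survives when the noise fluctuates in time.

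In dimension one, inverting the map $\Theta\mapsto\gamma(0)$ gives the ergodicity estimator, studied for fractional Brownian motion in \cite{HN} and for general Gaussian noise in \cite{SV}. In higher dimensions, identification of a drift from the stationary law has mostly been studied for Markov processes. We mention \cite{DHADH,RH} for linear drifts and \cite{SD} for nonlinear drifts with a graphical structure. These works start from the Lyapunov equation, its higher-order analogues, or the Fokker--Planck equation, none of which is available for a noise with memory. For fractional noise, Panloup, Tindel and Varvenne \cite{PTV} built drift estimators on the \emph{assumption} that the stationary law identifies the drift, and verified it for perturbations of the Ornstein-Uhlenbeck equation. Haress and Richard \cite{HR} work under a related assumption, again verified for fractional Ornstein-Uhlenbeck processes and their small perturbations.

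For Brownian noise, the stationary laws of \eqref{eq:langevin} are log-concave, so most laws $\mu$ cannot be matched exactly. The substitute is the log-concave projection of D\"umbgen, Samworth and Schuhmacher \cite{DSS}, which for an empirical measure is the log-concave maximum likelihood estimator \cite{CSS}. Its definition uses the explicit stationary density, which is unknown for other noises.

Our aim is to show that Brenier's map and the log-concave projection are two cases of one construction, which works for general noise with stationary increments. We first prove that the dependence of the stationary law on the potential is monotone. This settles the linear problem, and gives identifiability and H\"older stability for strongly convex smooth potentials. Our main result associates a convex potential with every non-degenerate square-integrable law $\mu$. We prove its existence, uniqueness and continuity in $\mu$, and deduce that the potential of the empirical measure is a consistent estimator. To our knowledge, this problem has not been considered before for general $G$.

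Several ingredients are borrowed. The two conditions defining the potential are known properties of the log-concave projection (cf.\ \cite[Remark 2.3]{DSS}), and conditions of the same form appear in weak optimal transport \cite{GJ}. The notion of solution to \eqref{eq:langevin} and the method of bounding its variation come from C\'epa \cite{Cepa}. The use of Brouwer's theorem for a variational inequality goes back to \cite{HS}, and deducing uniqueness from monotonicity is reminiscent of \cite{LL}.

The results are stated and discussed in Section \ref{sec:main}. Subsection \ref{subsec:unique} treats uniqueness and estimation, and Subsection \ref{subsec:gauss} treats fractional noise. Section \ref{sec:proofs} contains the proofs.

\section{Langevin equations with a prescribed stationary law}\label{sec:main}

Throughout, $G=(G_t)_{t\in\R}$ is a centred $\R^n$-valued process with continuous paths and stationary increments, such that $G_0=0$ and $\sup_{s\in[0,1]}\E|G_s|^2<\infty$. We realise $G$ as the coordinate process on $\Omega=\{\omega\in C(\R,\R^n):\omega_0=0\}$, so that the shifts $\tau_t\omega=\omega_{t+\cdot}-\omega_t$ preserve $\p$. The completion of $\sigma(G_s:s\le0)$ is denoted by $\mathcal F_0$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for closed balls, $\Vert\cdot\Vert_2$ for the norm of $L^2(\p)$, $\Was$ for the quadratic Wasserstein distance, and $S^n_+$ for the cone of symmetric positive definite matrices.

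We begin with the linear equation. Since $\Vert G_s\Vert_2\le C(1+|s|)$, the formula
\begin{equation}\label{eq:OU}
U^\Theta_t=\Theta\int_{-\infty}^t e^{-\Theta(t-s)}(G_t-G_s)\,ds
\end{equation}
defines the square-integrable stationary solution of \eqref{eq:linear}; see \cite{BB,VVITT}. Put
$$
\psi(\Theta)=\E\big[U^\Theta_0(U_0^\Theta)^\top\big],\qquad \mathcal O=\{\Theta\in S^n_+:\psi(\Theta)\in S^n_+\}.
$$

\begin{theorem}\label{thm:linear}
\begin{itemize}
\item[(1)] Let $\Theta,\Theta'\in S^n_+$ and $Z=U^\Theta-U^{\Theta'}$. Then
\begin{equation}\label{eq:trace}
\tr\big[(\Theta-\Theta')(\psi(\Theta')-\psi(\Theta))\big]=\E\big[Z_0^\top(\Theta+\Theta')Z_0\big].
\end{equation}
Moreover, $\psi(\Theta)=\psi(\Theta')$ if and only if $(\Theta-\Theta')\psi(\Theta)=0$.
\item[(2)] The map $\psi$ is a real-analytic diffeomorphism of $\mathcal O$ onto an open subset of $S^n_+$.
\item[(3)] We have $\psi(\mathcal O)=S^n_+$ if and only if
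\begin{equation}\tag{A1}\label{A1}
\sup_{t>0}\E(a^\top G_t)^2=\infty\quad\text{for every }a\in\R^n\setminus\{0\}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{rem}\label{rem:linear}
Under \eqref{A1}, every positive definite sample covariance $\hat\Sigma$ gives an estimator $\hat\Theta=\psi^{-1}(\hat\Sigma)\in S^n_+$. If $\Theta\in\mathcal O$, it inherits consistency from $\hat\Sigma$, and the delta method transfers any limit theorem for $\hat\Sigma$ to $\hat\Theta$. Unlike the Riccati estimator of \cite{VVITT}, it involves no lag and no definiteness condition on auxiliary matrices. The price is that the whole covariance function of $G$ must be known. Symmetry of $\Theta$ is essential: for standard Brownian noise, all matrices $I+A$ with $A^\top=-A$ give the same stationary law.
\end{rem}

We turn to \eqref{eq:langevin}. A \emph{potential} is a lower semicontinuous convex function $V:\R^n\to(-\infty,\infty]$ whose domain $\dom V=\{V<\infty\}$ has non-empty interior. Its Legendre transform is denoted by $V^*$. Infinite values correspond to reflection at the boundary of the domain, and they cannot be avoided when $\mu$ is an empirical measure.

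Let $w$ and $\kappa$ be continuous paths on an interval, with $\kappa$ of locally bounded variation. We write $d\kappa\in\partial V(w)\,dt$ if $V(w)$ is locally integrable and
\begin{equation}\label{eq:sub}
\int_s^t\ip{y_q-w_q}{d\kappa_q}\le\int_s^t\big(V(y_q)-V(w_q)\big)\,dq
\end{equation}
for all $s<t$ and all continuous paths $y$. For $V\in C^1(\R^n)$ this is equivalent to $d\kappa=\nabla V(w)\,dt$. In the sequel we often omit the integration variable.

\begin{defi}\label{def:solution}
A continuous path $u$ is a \emph{solution} for the potential $V$ and the continuous input $g$ if $\kappa=g-u$ has locally bounded variation and $d\kappa\in\partial V(u)\,dt$. A continuous process $U$ on $\Omega$ is a \emph{stationary solution} for $V$ if
\begin{itemize}
\item[(i)] almost surely, $U$ is a solution on $\R$ for $V$ and the input $G$;
\item[(ii)] $U_0$ is $\mathcal F_0$-measurable, and $U_t=U_0\circ\tau_t$ almost surely for every $t$;
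\item[(iii)] $\E|U_0|^2<\infty$ and $\E|V(U_0)|<\infty$.
\end{itemize}
The law of $U_0$ is called the \emph{stationary law}.
\end{defi}

The next result is the nonlinear form of \eqref{eq:trace}. It needs no further assumptions on the noise.

\begin{theorem}\label{thm:mono}
Let $X$ and $Y$ be stationary solutions for the potentials $V$ and $W$, with stationary laws $\nu$ and $\rho$. Then
\begin{equation}\label{eq:mono}
\int V\,d\nu+\int W\,d\rho\le\int V\,d\rho+\int W\,d\nu .
\end{equation}
If equality holds, then almost surely
\begin{equation}\label{eq:cross}
d(G-X)\in\partial V(Y)\,dt\qquad\text{and}\qquad d(G-Y)\in\partial W(X)\,dt.
\end{equation}
If, in addition, $V$ or $W$ is strictly convex on its domain, then $X=Y$.
\end{theorem}

Equality certainly holds when $\nu=\rho$. Thus two $C^1$ potentials with the same stationary law, one of them strictly convex, have the same gradient on the support of that law. This can be made quantitative.

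\begin{theorem}\label{thm:holder}
Suppose that $\Vert G_t\Vert_2\le c\,t^\beta$ for $t\in[0,1]$, where $\beta\in(0,1]$. Let $V$ and $W$ be $\alpha$-strongly convex with $L$-Lipschitz gradients. Then they have unique stationary solutions, and the stationary laws $\nu$ and $\rho$ satisfy
$$
\Vert\nabla V-\nabla W\Vert_{L^2(\nu)}\le C\Big(\Was(\nu,\rho)^{\frac{\beta}{2+\beta}}+\Was(\nu,\rho)\Big),
$$
where $C$ depends only on $\alpha$, $L$ and $c$.
\end{theorem}

We now ask for a potential that fits a given law $\mu$. Recall that $\nu\cx\mu$, the \emph{convex order}, means that $\int\phi\,d\nu\le\int\phi\,d\mu$ for all lower semicontinuous convex $\phi:\R^n\to(-\infty,\infty]$. Let $\mathcal P$ be the set of probability measures on $\R^n$ that have a finite second moment and are not concentrated on an affine hyperplane.

\begin{defi}\label{def:potential}
Let $\mu$ be a probability measure with a finite second moment. A potential $V$ is a \emph{$G$-potential} of $\mu$ if it has a stationary solution whose stationary law $\nu$ satisfies
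\begin{equation}\label{eq:fit}
\nu\cx\mu\qquad\text{and}\qquad\int V\,d\nu=\int V\,d\mu .
\end{equation}
\end{defi}

A potential is always a $G$-potential of its own stationary law. In general, \eqref{eq:fit} says that the drift confines the solution enough to respect every convex moment of $\mu$, and that the constraint is attained by the potential itself. Our main result is that this can always be arranged. Write $[G]_\beta=\sup_{0\le s<t\le1}|G_t-G_s|/(t-s)^\beta$.

\begin{theorem}\label{thm:exist}
Suppose that
\begin{equation}\tag{A2}\label{A2}
\E\,[G]_\beta^{2/\beta}<\infty\quad\text{for some }\beta\in(0,1].
\end{equation}
Then every $\mu\in\mathcal P$ has a $G$-potential.
\end{theorem}

The following two remarks identify the classical cases. They are not used in the proofs.

\begin{rem}[Brenier's theorem]\label{rem:brenier}
Let $G_t=t\xi$, where $\xi$ is centred, square-integrable and has a density. Then \eqref{A2} holds with $\beta=1$. The shifts act trivially, so a stationary solution is constant in time and $\xi\in\partial V(U_0)$. As $\xi$ has a density, $\partial V^*(\xi)$ is almost surely a single point, and $U_0=\nabla V^*(\xi)$. If \eqref{eq:fit} holds, Strassen's theorem \cite{Strassen} gives, on an extension of $\Omega$, a vector $X$ with law $\mu$ and $\E(X\mid\xi)=U_0$. The non-negative variable $V(X)-V(U_0)-\ip{\xi}{X-U_0}$ has mean zero. Hence $\xi\in\partial V(X)$, and so $X=U_0$. Thus $\nabla V^*$ transports the law of $\xi$ to $\mu$.
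\end{rem}

\begin{rem}[Log-concave projection]\label{rem:logconcave}
Let $G=\sqrt2B$, where $B$ is a standard Brownian motion, and let $V$ be a $G$-potential of $\mu\in\mathcal P$. By Lemma \ref{lemma:coercive} below we can normalise $V$ so that $\int e^{-V}dx=1$. The stationary law is then the Gibbs measure $\nu=e^{-V}dx$ (see \cite{CJ} for non-smooth $V$). For any other potential $W$ with $\int e^{-W}dx=1$, condition \eqref{eq:fit} and Gibbs' inequality give
$$
\int W\,d\mu\ge\int W\,d\nu\ge\int V\,d\nu=\int V\,d\mu .
$$
Thus $e^{-V}$ is the log-concave projection of $\mu$. For this particular noise, a first moment of $\mu$ is known to suffice \cite[Theorem 2.2]{DSS}.
\end{rem}

\subsection{On the uniqueness of the $G$-potential}\label{subsec:unique}

Uniqueness requires a sufficiently rich noise. For example, let $n=1$ and $G_t=t\xi$, where $\xi$ is uniform on $\{-1,1\}$. Then both $|x|$ and $x^2/2$ are $G$-potentials of the law of $\xi$. We exclude this by assuming that, whatever its past, the noise can follow any straight line:
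\begin{equation}\tag{A3}\label{A3}
\p\Big(\sup_{0\le t\le T}|G_t-at|<\varepsilon\ \Big|\ \mathcal F_0\Big)>0\ \text{ a.s.,}\quad\text{for all }a\in\R^n,\ T>0,\ \varepsilon>0.
\end{equation}
This is a version of the conditional full support property of \cite{GRS}. No strict convexity or smoothness is assumed in the following theorem.

\begin{theorem}\label{thm:unique}
Suppose \eqref{A1} and \eqref{A3}. If equality holds in \eqref{eq:mono}, then $V=W+c$ for a constant $c$, and $X=Y$. Consequently:
\begin{itemize}
\item[(1)] A law has at most one $G$-potential, up to an additive constant.
\item[(2)] A potential has at most one stationary solution. Its stationary law belongs to $\mathcal P$ and determines the potential up to an additive constant.
\end{itemize}
\end{theorem}

Assume \eqref{A1}--\eqref{A3}. The mean of $\mu\in\mathcal P$ is an interior point of every convex set of full $\mu$-measure. Hence there is exactly one $G$-potential of $\mu$ that vanishes at the mean, and we denote it by $V_\mu$. It depends continuously on $\mu$ in the sense of epi-convergence, that is, Painlev\'e--Kuratowski convergence of epigraphs \cite[Chapter 7]{RW}.

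\begin{theorem}\label{thm:cont}
Suppose \eqref{A1}--\eqref{A3}, let $\mu\in\mathcal P$, and let $\Was(\mu_k,\mu)\to0$. Then $\mu_k\in\mathcal P$ for large $k$, and $V_{\mu_k}$ epi-converges to $V_\mu$. In particular, $V_{\mu_k}\to V_\mu$ locally uniformly in the interior of $\dom V_\mu$, and $\partial V_{\mu_k}(x)\to\{\nabla V_\mu(x)\}$ at every point $x$ of this interior where $V_\mu$ is differentiable.
\end{theorem}

This leads to an estimator for the drift.

\begin{kor}\label{kor:estimator}
Suppose \eqref{A1}--\eqref{A3}, and let $V$ be a potential with stationary law $\nu$, normalised to vanish at the mean of $\nu$. Let $x_1,x_2,\ldots$ be a stationary ergodic sequence with marginal law $\nu$, and let $\mu_N=\frac1N\sum_{i\le N}\delta_{x_i}$. Then, almost surely, $\hat V_N=V_{\mu_N}$ is defined for large $N$ and converges to $V$ as in Theorem \ref{thm:cont}. Moreover, $\hat V_N$ is the largest convex function with its values at $x_1,\ldots,x_N$. In particular, it is piecewise affine on the convex hull of the observations and infinite outside it.
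\end{kor}

\begin{rem}
The observations may be snapshots of independent copies of the system, or samples from one ergodic trajectory, and their order is not used. The law of the noise must be known. We do not obtain a rate of convergence for $\hat V_N$, and we do not study its numerical computation.
\end{rem}

\subsection{Application to Gaussian processes}\label{subsec:gauss}

All our assumptions hold for fractional Brownian motions, with no restriction on the Hurst indices.

\begin{kor}\label{kor:fbm}
Let $G=\sigma(B^{H_1},\ldots,B^{H_n})^\top$, where $\sigma$ is an invertible matrix and the $B^{H_i}$ are independent fractional Brownian motions with $H_i\in(0,1)$. Then \eqref{A1}--\eqref{A3} hold. In particular, $\psi$ is a real-analytic diffeomorphism of $S^n_+$ onto itself, and every $\mu\in\mathcal P$ has a $G$-potential that is unique up to a constant. Theorem \ref{thm:holder} applies with $\beta=\min_iH_i$.
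\end{kor}

\begin{rem}
Consider drifts $b_\vartheta=-\nabla V_\vartheta$ that satisfy the Lipschitz and contraction hypothesis $(\mathbf{C_s})$ of \cite{PTV}. By Theorem \ref{thm:unique}, the identifiability hypothesis $(\mathbf{I_w})$ of that paper holds as soon as $\vartheta\mapsto b_\vartheta$ is injective, which is also necessary. For gradient drifts, $(\mathbf{I_w})$ can therefore be replaced by injectivity in the consistency result \cite[Theorem 2.9]{PTV}.
\end{rem}

\section{Proofs}\label{sec:proofs}

Subsection \ref{subsec:p1} deals with the linear equation, and Subsection \ref{subsec:p2} with monotonicity and stability. Subsection \ref{subsec:p3} collects deterministic facts about solutions. These are used for existence in Subsection \ref{subsec:p4}, and for uniqueness and continuity in Subsection \ref{subsec:p5}. The fractional case is verified in Subsection \ref{subsec:p6}. The letter $C$ denotes constants that may change from line to line.

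\subsection{Proof of Theorem \ref{thm:linear}}\label{subsec:p1}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
\textbf{Item (1).} Write $U=U^\Theta$ and $U'=U^{\Theta'}$. The noise cancels in $Z$, so $\dot Z=-\Theta U+\Theta'U'$. Since $\E|Z_t|^2$ is constant, $\E\ip{Z_0}{\Theta U_0-\Theta'U_0'}=0$. By symmetry of the matrices,
\begin{align*}
2\ip{Z}{\Theta U}&=\ip{U}{\Theta U}-\ip{U'}{\Theta U'}+\ip{Z}{\Theta Z},\\
-2\ip{Z}{\Theta'U'}&=\ip{U'}{\Theta'U'}-\ip{U}{\Theta'U}+\ip{Z}{\Theta'Z}.
\end{align*}
Adding these and taking expectations gives \eqref{eq:trace}. If $\psi(\Theta)=\psi(\Theta')$, then $Z=0$, so $(\Theta-\Theta')U=0$, which is equivalent to $(\Theta-\Theta')\psi(\Theta)=0$. Conversely, if $(\Theta-\Theta')U=0$, then $\dot Z=-\Theta'Z$, and stationarity forces $Z=0$.

\textbf{Item (2).} Formula \eqref{eq:OU} defines a holomorphic $L^2$-valued function on the complex matrices with spectrum in the open right half-plane. Thus $\psi$ is real-analytic and $\mathcal O$ is open. By item (1), $\psi$ is injective on $\mathcal O$. Let $\Theta\in\mathcal O$, let $\Delta$ be symmetric, and let $D_t=D_0\circ\tau_t$ be the $L^2$-derivative of $U_t^\Theta$ in the direction $\Delta$. Taking $\Theta'=\Theta+\varepsilon\Delta$ in \eqref{eq:trace}, dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we get
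$$
-\tr\big(\Delta\,\psi'(\Theta)[\Delta]\big)=2\,\E\big[D_0^\top\Theta D_0\big].
$$
If $\psi'(\Theta)[\Delta]=0$, then $D=0$. Differentiating $U_t-U_0+\Theta\int_0^tU_s\,ds=G_t$ in the direction $\Delta$ then gives $\Delta\int_0^tU_s\,ds=0$ for all $t$. Hence $\Delta\psi(\Theta)=0$, and $\Delta=0$. The inverse function theorem proves the claim.

\textbf{Item (3).} Write $\psi_\lambda=\psi(\lambda I)$ for $\lambda>0$, and let $\mathcal N$ be the subspace of those $a$ for which $\sup_t\Vert a^\top G_t\Vert_2<\infty$. If $\Theta a=\lambda a$, then $a^\top U^\Theta=a^\top U^{\lambda I}$ by \eqref{eq:OU}. Identity \eqref{eq:trace} for the scalar noise $a^\top G$ shows that $a^\top\psi_\lambda a$ is non-increasing in $\lambda$. From \eqref{eq:linear} and \eqref{eq:OU} we obtain, for $t\ge0$,
\begin{equation}\label{eq:twosided}
\frac{\Vert a^\top G_t\Vert_2}{2+\lambda t}\le(a^\top\psi_\lambda a)^{1/2}\le\int_0^\infty e^{-s}\Vert a^\top G_{s/\lambda}\Vert_2\,ds .
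\end{equation}
Hence $a\in\mathcal N$ if and only if $\sup_\lambda a^\top\psi_\lambda a<\infty$, and $a^\top\psi_1a>0$ for $a\notin\mathcal N$. The process $U^I$ is continuous and stationary, hence $L^2$-continuous, and so is $G$ by \eqref{eq:linear}. Thus \eqref{eq:twosided} also gives $\psi_\lambda\to0$ as $\lambda\to\infty$.

Suppose that $\mathcal N=\{0\}$. Then $I\in\mathcal O$. Since $S^n_+$ is connected, it suffices to show that $\psi(\mathcal O)$ is closed in $S^n_+$. Let $\psi(\Theta_k)\to\Sigma\in S_+^n$. Along any subsequence, let $a_k\to a$ be unit eigenvectors of $\Theta_k$ with eigenvalues $\lambda_k$. Then $a_k^\top\psi_{\lambda_k}a_k\to a^\top\Sigma a>0$, which excludes $\lambda_k\to\infty$. If $\lambda_k\to0$, monotonicity gives $a^\top\psi_\lambda a\le a^\top\Sigma a$ for all $\lambda$, so $a\in\mathcal N$, which is also excluded. Hence $(\Theta_k)$ has a limit point $\Theta\in S^n_+$, and $\psi(\Theta)=\Sigma$.

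Suppose that $\mathcal N\ne\{0\}$. Let $P$ be the orthogonal projection onto $\mathcal N$, and put $\Theta_\lambda=\lambda P+(I-P)$. Then $U_0^{\Theta_\lambda}=PU_0^{\lambda I}+(I-P)U_0^I$ is bounded in $L^2$, so $\psi(\Theta_\lambda)$ converges to some $\Sigma_0\geq0$ along a sequence $\lambda\to0$. For $0\ne b\perp\mathcal N$ we have $b^\top\Sigma_0b=b^\top\psi_1b>0$, and therefore $\Sigma_0+P\in S^n_+$. If $\psi(\Theta)=\Sigma_0+P$, then by \eqref{eq:trace}
$$
0\le\tr\big[(\Theta-\Theta_\lambda)(\psi(\Theta_\lambda)-\psi(\Theta))\big]\longrightarrow-\tr(P\Theta P)<0,
$$
a contradiction.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:mono} and Theorem \ref{thm:holder}}\label{subsec:p2}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
Potentials have affine minorants, so the right-hand side of \eqref{eq:mono} is well defined, and we may assume that it is finite. Put $K=G-X$, $K'=G-Y$ and $Z=X-Y=K'-K$. By \eqref{eq:sub}, the quantities
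\begin{align*}
A_{s,t}&=\int_s^t\big(V(Y)-V(X)\big)-\int_s^t\ip{Y-X}{dK},\\
A'_{s,t}&=\int_s^t\big(W(X)-W(Y)\big)-\int_s^t\ip{X-Y}{dK'}
\end{align*}
are non-negative. As $Z$ is continuous and of locally bounded variation,
\begin{equation}\label{eq:gap}
A_{s,t}+A'_{s,t}=\int_s^t\big(V(Y)-V(X)+W(X)-W(Y)\big)+\tfrac12|Z_s|^2-\tfrac12|Z_t|^2 .
\end{equation}
The last two terms have opposite expectations, and \eqref{eq:mono} follows.

In the case of equality, almost surely $A_{s,t}=A'_{s,t}=0$ for all rational, and hence for all, $s<t$. Subtracting the identity $\int\ip{Y-X}{dK}=\int(V(Y)-V(X))$ from the inequality \eqref{eq:sub} for $(X,K)$ gives \eqref{eq:sub} for $(Y,K)$. This and the symmetric argument prove \eqref{eq:cross}. Finally, the same identity and \eqref{eq:sub} with $y=(X+Y)/2$ give
$$
\int_s^t\frac{V(X)+V(Y)}2\le\int_s^tV\Big(\frac{X+Y}2\Big).
$$
If $V$ is strictly convex on its domain, this forces $X=Y$. The case of $W$ is symmetric.
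\end{proof}

\begin{rem}\label{rem:proof}
The proof applies on any probability space carrying $G$, provided that $(X,Y)$ is a jointly stationary pair satisfying (i) and (iii) of Definition \ref{def:solution}. Also, \eqref{eq:gap} with $V=W$ is a pathwise statement: the distance between two solutions with the same potential and the same input is non-increasing.
\end{rem}

For smooth strongly convex potentials, stationary solutions are obtained by the usual pullback argument.

\begin{lemma}\label{lemma:smooth}
Let $W$ be $\alpha$-strongly convex with a Lipschitz gradient. Then $W$ has a unique stationary solution $Y$. If $X$ is a stationary solution for a potential $V$ with a Lipschitz gradient, then
\begin{equation}\label{eq:lip}
\Vert X_0-Y_0\Vert_2\le\alpha^{-1}\Vert\nabla V(X_0)-\nabla W(X_0)\Vert_2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $R=U^I$, and let $Z^{s}$ solve $\dot Z=R-\nabla W(R+Z)$ on $[s,\infty)$ with $Z_s^s=0$. Then $R+Z^s$ is a solution for $W$ and the input $G$. Strong convexity gives
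$$
|Z^s_t|\le\int_s^te^{-\alpha(t-q)}|R_q-\nabla W(R_q)|\,dq,\qquad |Z^s_t-Z^{s'}_t|\le e^{-\alpha(t-s)}|Z_s^{s'}|
$$
for $s'<s\le t$. The first bound shows that $\Vert Z^s_t\Vert_2\le C$. The second then shows that $Z^s_t$ converges in $L^2$ as $s\to-\infty$, and that along the integers $Z^s$ converges locally uniformly almost surely. Let $Y$ be the limit of $R+Z^s$. It is a stationary solution, because $Z^s_0$ is $\mathcal F_0$-measurable and $Z_t^s=Z_0^{s-t}\circ\tau_t$.

Since $\E|X_t-Y_t|^2$ is constant,
\begin{align*}
0&=\E\ip{X_0-Y_0}{\nabla V(X_0)-\nabla W(Y_0)}\\
&\ge\E\ip{X_0-Y_0}{\nabla V(X_0)-\nabla W(X_0)}+\alpha\Vert X_0-Y_0\Vert_2^2 .
\end{align*}
This gives \eqref{eq:lip}, and the case $V=W$ gives uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
Let $X$ and $Y$ be the stationary solutions for $V$ and $W$. Put $f=V-W$, $\delta=\Vert\nabla f(X_0)\Vert_2$, $\zeta=\Vert X_0-Y_0\Vert_2$ and $w=\Was(\nu,\rho)$. By \eqref{eq:lip}, $w\le\zeta\le\delta/\alpha$. Strong convexity gives $A_{0,1}+A'_{0,1}\ge\alpha\int_0^1|Z|^2$ in \eqref{eq:gap}. Moreover, $f(y)-f(x)\le\ip{\nabla f(x)}{y-x}+\frac L2|y-x|^2$. Integrating this against an optimal coupling of $\nu$ and $\rho$, we obtain
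\begin{equation}\label{eq:zeta}
\alpha\zeta^2\le\int f\,d\rho-\int f\,d\nu\le\delta w+\tfrac L2w^2\le C\delta w .
\end{equation}

Let $x^*$ minimise $V$. The process $x^*+U^I$ is the stationary solution for $\frac12|x-x^*|^2$, so \eqref{eq:lip} gives $\Vert X_0-x^*-U_0^I\Vert_2\le\alpha^{-1}(1+L)\Vert U_0^I\Vert_2\le C$. Hence $\Vert\nabla V(X_0)\Vert_2\le C$, and $\Vert X_s-X_0\Vert_2\le Cs^\beta$ for $s\in[0,1]$. For $h\in(0,1]$ we have
$$
\int_0^h\nabla f(X_s)\,ds=Z_0-Z_h-\int_0^h\big(\nabla W(X_s)-\nabla W(Y_s)\big)\,ds,
$$
and therefore $\delta\le C(\zeta/h+h^\beta)$. With \eqref{eq:zeta} and Young's inequality this yields $\delta\le C(w/h^2+h^\beta)$. Take $h=\min(1,w^{1/(2+\beta)})$, or let $h\to0$ if $w=0$.
\end{proof}

\subsection{Pathwise estimates}\label{subsec:p3}

We write $\TV_{[s,t]}(\kappa)$ for the total variation of $\kappa$ on $[s,t]$.

\begin{lemma}\label{lemma:energy}
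Let $u$ be a solution on $[s,t]$ for $V$ and the input $g$, and let $\kappa=g-u$. Let $y$ be a path such that $g-y$ is Lipschitz, with derivative $\eta$. Then, for every continuous path $e$,
\begin{multline}\label{eq:energy}
\tfrac12|u_t-y_t|^2+\int_s^t\ip{e}{d\kappa}+\int_s^tV(u)\\
\le\tfrac12|u_s-y_s|^2+\int_s^t\ip{u-y}{\eta}+\int_s^tV(y+e).
\end{multline}
\end{lemma}

\begin{proof}
Since $d(u-y)=\eta\,dt-d\kappa$, we have
$$
\int_s^t\ip{y-u}{d\kappa}=\tfrac12|u_t-y_t|^2-\tfrac12|u_s-y_s|^2-\int_s^t\ip{u-y}{\eta}.
$$
Now apply \eqref{eq:sub} with the test path $y+e$.
\end{proof}

We use the following facts on epi-convergence \cite[Proposition 7.2, Theorems 7.6 and 7.17]{RW}. Every sequence of convex functions has an epi-convergent subsequence, with an extended-valued limit that is convex and lower semicontinuous. If potentials $V_k$ epi-converge to a potential $V$, then
\begin{itemize}
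\item[(E1)] $V(x)\le\liminf_kV_k(x_k)$ whenever $x_k\to x$;
\item[(E2)] $V_k\to V$ uniformly on compact subsets of the interior of $\dom V$.
\end{itemize}

\begin{lemma}\label{lemma:compact}
Let potentials $V_k$ epi-converge to a potential $V$, and consider continuous paths on $[0,T]$.
\begin{itemize}
\item[(a)] Let $u^k$ be solutions for $V_k$ and inputs $g^k$. Suppose that $g^k\to g$ uniformly and that $(u_0^k)$ is bounded. Then $\sup_t|u^k_t|$, $\TV_{[0,T]}(g^k-u^k)$ and $\int_0^T|V_k(u^k)|$ are bounded in $k$.
\item[(b)] If, in addition, $\sup_kV_k(u_0^k)<\infty$, then $(u^k)$ has a uniformly convergent subsequence.
\item[(c)] Suppose that $d\kappa^k\in\partial V_k(w^k)\,dt$, that $w^k\to w$ and $\kappa^k\to\kappa$ uniformly, and that $\TV_{[0,T]}(\kappa^k)$ is bounded. Then $d\kappa\in\partial V(w)\,dt$ and $\int_0^TV_k(w^k)\to\int_0^TV(w)$.
\end{itemize}
\end{lemma}

\begin{proof}
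Choose a ball $B(m,2r)$ in the interior of $\dom V$. By (E2), after discarding finitely many $k$, the functions $V_k$ are uniformly bounded on this ball, and so are their subgradients at $m$. Thus, for some $M$,
\begin{equation}\label{eq:bounds}
V_k\le M\ \text{ on }B(m,2r),\qquad V_k(x)\ge-M(1+|x|)\ \text{ on }\R^n .
\end{equation}

(a) Choose a Lipschitz path $\bar g$ with $\sup|g-\bar g|<r$. For large $k$, the path $y=m+g^k-\bar g$ stays in $B(m,r)$. Taking the supremum over $|e|\le r$ in \eqref{eq:energy} gives, for all $t\le T$,
$$
\tfrac12|u^k_t-y_t|^2+r\TV_{[0,t]}(g^k-u^k)+\int_0^t|V_k(u^k)|\le C\Big(1+\sup_{[0,T]}|u^k-y|\Big).
$$
This first bounds the supremum, and then the other two terms.

(b) Let $D$ be the intersection of $\overline{\dom V}$ with a closed ball containing $m$ and all the paths $u^k$. Fix $\varepsilon,h\in(0,1)$. The set $Q=(1-\varepsilon)D+\varepsilon B(m,r)$ is a compact subset of the interior of $\dom V$. Hence $V_k\le C_\varepsilon$ on $Q$ for large $k$, with $C_\varepsilon$ independent of $h$.

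By (a) and the additional assumption, for every $k$ and $t$ there is $s\in[t-h,t]\cap[0,T]$ with $V_k(u_s^k)\le C/h$; if $t<h$ we take $s=0$. By (E1) and compactness, for large $k$ all such points $u_s^k$ are within distance $\varepsilon r$ of $D$. Then $z=(1-\varepsilon)u_s^k+\varepsilon m$ belongs to $Q$. Apply \eqref{eq:energy} with $y=z+g^k-g_s^k$, $\eta=0$ and $e=z-y$. For $t'\in[s,s+2h]\cap[0,T]$ we get
$$
|u^k_{t'}-z-(g^k_{t'}-g_s^k)|^2\le C\big(\varepsilon^2+\varpi(2h)+(1+|C_\varepsilon|)h\big),
$$
where $\varpi$ is a common modulus of continuity of the $g^k$. It follows that
$$
\limsup_{h\to0}\ \limsup_{k\to\infty}\ \sup_{|t-t'|\le h}|u_t^k-u^k_{t'}|\le C\varepsilon .
$$
As $\varepsilon$ is arbitrary, the Arzel\`a--Ascoli theorem applies.

(c) The limit $\kappa$ has bounded variation. Let $y$ be continuous with $\int_s^tV(y)<\infty$. On $[s,t]$ it takes values in $\overline{\dom V}$, so $y^\varepsilon=(1-\varepsilon)y+\varepsilon m$ takes values in a compact subset of the interior of $\dom V$. Use $y^\varepsilon$ as the test path for $(w^k,\kappa^k)$ and let $k\to\infty$. The Stieltjes integrals converge because the variations are bounded, and $\int V_k(y^\varepsilon)\to\int V(y^\varepsilon)$ by (E2). Next let $\varepsilon\to0$, using $V(y^\varepsilon)\le(1-\varepsilon)V(y)+\varepsilon V(m)$. Together with (E1), \eqref{eq:bounds} and Fatou's lemma, this gives
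\begin{align*}
\int_s^tV(w)&\le\liminf_k\int_s^tV_k(w^k)\le\limsup_k\int_s^tV_k(w^k)\\
&\le\int_s^tV(y)-\int_s^t\ip{y-w}{d\kappa}.
\end{align*}
The choice $y=m$ shows that $V(w)$ is integrable, so $d\kappa\in\partial V(w)\,dt$. The choice $y=w$ gives the convergence of the integrals.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exist}}\label{subsec:p4}

We impose finitely many of the constraints in \eqref{eq:fit}, solve the resulting problem approximately by a fixed point argument, and pass to the limit. The limit step is formulated so that it also yields Theorem \ref{thm:cont}. Throughout this subsection we assume \eqref{A2}, and we let $\Was(\mu_k,\mu)\to0$, where $\mu\in\mathcal P$. The means of $\mu_k$ and $\mu$ are denoted by $m_k$ and $m$.

Assumption \eqref{A2} enters only through the following approximation. Given $r>0$, put $J=\lfloor([G]_\beta/r)^{1/\beta}\rfloor+1$, and let $\bar G$ be the piecewise linear interpolation of $G$ at the points $0,1/J,\ldots,1$. Its derivative $\eta$ satisfies $|\eta|\le rJ$. Thus
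\begin{equation}\label{eq:interp}
\bar G_0=G_0,\quad\bar G_1=G_1,\quad\sup_{[0,1]}|G-\bar G|\le r,\quad\E\int_0^1|\eta|^2<\infty .
\end{equation}
The first lemma says that a very steep potential confines its solution too much to satisfy the equality in \eqref{eq:fit}.

\begin{lemma}\label{lemma:apriori}
There are $r>0$ and $C$ such that, for all large $k$, we have $\mu_k\in\mathcal P$ and the following holds. Let $V\in L^1(\mu_k)$ be a potential with $V(m_k)=0$. Then $\int V\,d\mu_k\ge0$, there exists $p\in\partial V(m_k)$, and
\begin{equation}\label{eq:ball}
V(x)\le\ip{p}{x-m_k}+\tfrac12\int V\,d\mu_k\qquad\text{for }x\in B(m_k,3r).
\end{equation}
Moreover, every stationary solution $U$ for $V$ satisfies
\begin{equation}\label{eq:apriori}
\E V(U_0)-\tfrac12\int V\,d\mu_k+r|p|\le C(1+\Vert U_0\Vert_2).
\end{equation}
\end{lemma}

\begin{proof}
Since $\mu\in\mathcal P$, the number $3\ell=\min_{|e|=1}\int\ip{e}{x-m}^+\,\mu(dx)$ is positive. For large $k$, the corresponding minimum for $\mu_k$ and $m_k$ is at least $2\ell$. By the Cauchy--Schwarz inequality there is $c\in(0,1]$ such that, for large $k$,
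$$
\mu_k\{z:\ip{e}{z-m_k}>\ell\}\ge c\qquad\text{for all unit vectors }e.
$$
In particular $\mu_k\in\mathcal P$. As $\mu_k(\dom V)=1$, the point $m_k$ is interior to $\dom V$, so $p$ exists.

The convex function $F=V-\ip{p}{\cdot-m_k}$ is non-negative, vanishes at $m_k$, and has the same $\mu_k$-integral as $V$. Let $|x-m_k|\le\ell$. The convex set $\{F<F(x)\}$ does not contain $x$, so it lies in a half-space $\{z:\ip{e}{z-x}\le0\}$ with $|e|=1$. The complement of this half-space has $\mu_k$-measure at least $c$, whence $cF(x)\le\int V\,d\mu_k$. By convexity, \eqref{eq:ball} holds with $3r=c\ell/2$.

Put $z=m_k-2rp/|p|$, or $z=m_k$ if $p=0$, and let $y=z+G-\bar G$ with $\bar G$ as in \eqref{eq:interp}. On $[0,1]$ we have $|y-m_k|\le3r$ and $\ip{p}{y-m_k}\le-r|p|$. Hence $V(y)\le\frac12\int V\,d\mu_k-r|p|$. Apply \eqref{eq:energy} on $[0,1]$ with $e=0$ and take expectations. Since $y_0=y_1=z$, the two quadratic terms cancel by stationarity. Finally, $\E\int_0^1|U-y||\eta|\le C(1+\Vert U_0\Vert_2)$, and \eqref{eq:apriori} follows.
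\end{proof}

Let $\phi_1,\phi_2,\ldots$, with $\phi_1(x)=|x|^2$, enumerate the functions
$$
\big((|x|-i)^+\big)^2,\quad i=0,1,\ldots,\qquad\text{and}\qquad\frac1l\log\sum_{i=1}^{l'}e^{l(\ip{a_i}{x}+b_i)},
$$
where $l,l'$ are positive integers, $a_i\in\mathbb Q^n$ and $b_i\in\mathbb Q$. All of them are convex with Lipschitz gradients. If $\int\phi_j\,d\nu\le\int\phi_j\,d\mu$ for all $j$, then $\nu\cx\mu$. Indeed, the inequality extends by approximation to maxima of finitely many affine functions, and then to all lower semicontinuous convex functions by monotone convergence.

\begin{prop}\label{prop:limit}
Let $V_k\in L^1(\mu_k)$ be potentials with $V_k(m_k)=0$, and let $U^k$ be stationary solutions for them. Suppose that
\begin{gather}
\liminf_k\Big(\E V_k(U_0^k)-\int V_k\,d\mu_k\Big)\ge0,\label{eq:approx1}\\
\limsup_k\E\phi_j(U_0^k)\le\int\phi_j\,d\mu\quad\text{for every }j.\label{eq:approx2}
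\end{gather}
Then a subsequence of $(V_k)$ epi-converges to a $G$-potential $V$ of $\mu$ with $V(m)=0$.
\end{prop}

\begin{proof}
We pass to subsequences without changing the notation.

\textbf{Step 1: the potential.} By \eqref{eq:approx2} for the functions $((|x|-i)^+)^2$, the variables $|U_0^k|^2$ are uniformly integrable. Thus \eqref{eq:apriori} and \eqref{eq:approx1} show that $\int V_k\,d\mu_k$, the subgradients $p_k\in\partial V_k(m_k)$, and $\E V_k(U_0^k)$ are bounded. With \eqref{eq:ball}, this gives \eqref{eq:bounds} for some $M$ and all large $k$. Hence a subsequence of $(V_k)$ epi-converges to a potential $V$, and $V(m)=0$ by (E2).

\textbf{Step 2: a solution on a larger space.} Apply \eqref{eq:energy} with $y=m+G-\bar G$, and take the supremum over $|e|\le r$. By \eqref{eq:bounds},
\begin{equation}\label{eq:UI}
\TV_{[0,1]}(G-U^k)+\int_0^1|V_k(U^k)|\le C\Big(1+|U_0^k|^2+\int_0^1|U^k|^2+\int_0^1|\eta|^2\Big).
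\end{equation}
The right-hand side is uniformly integrable in $k$.

Fix $R>0$ and a compact set $\mathcal K\subset C([0,1],\R^n)$. Consider the paths $u$ that, for some $k$, are solutions for $V_k$ and an input in $\mathcal K$, and satisfy $|u_0|+|V_k(u_0)|\le R$. They form a relatively compact set. Indeed, any sequence of them has a subsequence along which the inputs converge and the index is constant or tends to infinity, and then Lemma \ref{lemma:compact}(b) applies. Since $|U_0^k|+|V_k(U_0^k)|$ is bounded in $L^1$, the laws of $U^k$ are tight on $[0,1]$. By stationarity they are tight in $C(\R,\R^n)$.

Thus, along a subsequence, $(U^k,G)$ converges in law to a pair $(\tilde U,\tilde G)$. Its law $\Pi$ is invariant under the maps $(u,\omega)\mapsto(u_{t+\cdot},\tau_t\omega)$, and its second marginal is $\p$. By Skorokhod's theorem we may take copies that converge locally uniformly almost surely. The copies are still solutions, because on a compact interval the solution-input pairs with a given bound on the variation form a closed set by Lemma \ref{lemma:compact}(c). Parts (a) and (c) of that lemma now show that $\tilde U$ is a solution for $V$ and the input $\tilde G$, and that $\int_0^1V_k(U^k)\to\int_0^1V(\tilde U)$ for the copies. By \eqref{eq:UI} and lower semicontinuity of the variation,
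\begin{equation}\label{eq:limits}
\E V_k(U_0^k)\to\E V(\tilde U_0)\in\R,\qquad\E\TV_{[0,1]}(\tilde G-\tilde U)<\infty .
\end{equation}

Let $\tilde\nu$ be the law of $\tilde U_0$. By \eqref{eq:approx2} and uniform integrability, $\tilde\nu\cx\mu$. Take random vectors $\xi_k\to\xi$ almost surely, with laws $\mu_k$ and $\mu$. Fatou's lemma for $V_k(\xi_k)+M(1+|\xi_k|)$ and (E1) give the first inequality in
$$
\int V\,d\mu\le\liminf_k\int V_k\,d\mu_k\le\int V\,d\tilde\nu\le\int V\,d\mu .
$$
The second follows from \eqref{eq:approx1} and \eqref{eq:limits}, and the third from the convex order. Hence $\tilde\nu$ satisfies \eqref{eq:fit}.

\textbf{Step 3: a solution that is a function of the past noise.} Disintegrate $\Pi(du,d\omega)=Q_\omega(du)\p(d\omega)$, and define
$$
U_t(\omega)=\int u_t\,Q_\omega(du).
$$
By \eqref{eq:limits} and stationarity, for almost every $\omega$ and all $T$, the quantities $\TV_{[-T,T]}(\omega-u)$, $\sup_{[-T,T]}|u|$ and $\int_{-T}^T|V(u)|$ are $Q_\omega$-integrable. Thus $U$ is continuous and $K=G-U$ has locally bounded variation. By invariance of $\Pi$, for every $t$ and almost every $\omega$, the measure $Q_{\tau_t\omega}$ is the image of $Q_\omega$ under the time shift. Hence $U_t=U_0\circ\tau_t$ almost surely. For the same reason, the pair $(u,u')$ is jointly stationary under $Q_\omega(du)Q_\omega(du')\p(d\omega)$.

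The processes $u$ and $u'$ have the same potential, so equality holds in \eqref{eq:mono}. By Remark \ref{rem:proof} and \eqref{eq:cross}, almost surely $d(\omega-u)\in\partial V(u')\,dt$. Fix $\omega$ outside a null set, and integrate the corresponding inequality \eqref{eq:sub} with respect to $Q_\omega\otimes Q_\omega$. Its left-hand side is affine in each of $u$ and $u'$. Therefore, for every continuous $y$ and all $s<t$,
\begin{equation}\label{eq:average}
\int_s^t\ip{y-U}{dK}\le\int_s^tV(y_q)\,dq-\int_s^t\!\int V(u'_q)\,Q_\omega(du')\,dq .
\end{equation}
By Jensen's inequality, $V(U_q)\le\int V(u_q')\,Q_\omega(du')$. Hence $V(U)$ is locally integrable and $dK\in\partial V(U)\,dt$. Taking $y=U$ in \eqref{eq:average} shows that Jensen's inequality is an equality for almost every $q$. So $\E V(U_0)=\int V\,d\tilde\nu=\int V\,d\mu$. Again by Jensen's inequality, the law $\nu$ of $U_0$ satisfies $\nu\cx\tilde\nu\cx\mu$.

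Finally, for bounded continuous $f:\Omega\to\R$ we have $\E[U_0^kf(G)]\to\E[\tilde U_0f(\tilde G)]=\E[U_0f(G)]$. As $(U_0^k)$ is bounded in $L^2(\p)$, it converges weakly to $U_0$. The $\mathcal F_0$-measurable vectors form a weakly closed subspace, so $U_0$ is $\mathcal F_0$-measurable. Thus $U$ is a stationary solution satisfying \eqref{eq:fit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Take $\mu_k=\mu$ for all $k$. For $k\geq 1$ and $c\in[0,k]^k$, put
$$
V^c=\frac1k\phi_1+\sum_{j=1}^kc_j\phi_j .
$$
By Lemma \ref{lemma:smooth}, $V^c$ has a unique stationary solution $U^c$, and $c\mapsto U_0^c$ is continuous in $L^2$. Hence the functions
$$
F_j(c)=\E\phi_j(U_0^c)-\int\phi_j\,d\mu,\qquad j=1,\ldots,k,
$$
are continuous. By Brouwer's theorem, the map sending $c$ to the nearest point of $[0,k]^k$ to $c+F(c)$ has a fixed point $c$. At this point, $F_j>0$ implies $c_j=k$, and $F_j<0$ implies $c_j=0$. Thus $\sum_jc_jF_j=k\varepsilon_k$, where $\varepsilon_k=\sum_{j\le k}F_j^+$.

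Put $V_k=V^c-V^c(m)$, $U^k=U^c$ and $b=\int|x|^2d\mu$. Then
\begin{equation}\label{eq:fixed}
\E V_k(U_0^k)-\int V_k\,d\mu=\frac{F_1}k+k\varepsilon_k\ge k\varepsilon_k-\frac bk,
\end{equation}
which gives \eqref{eq:approx1}. Also $\Vert U_0^k\Vert_2^2\le b+\varepsilon_k$. Since $\int V_k\,d\mu\ge0$, inequalities \eqref{eq:apriori} and \eqref{eq:fixed} yield
$$
k\varepsilon_k\le b+C\big(1+\sqrt{b+\varepsilon_k}\big).
$$
Hence $\varepsilon_k\to0$, which gives \eqref{eq:approx2}. The theorem follows from Proposition \ref{prop:limit}.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:unique} and Theorem \ref{thm:cont}}\label{subsec:p5}

Along a long stretch where the noise is close to $at$, a solution for $V$ approaches $\nabla V^*(a)$. We will see that \eqref{eq:cross} forces the solution for $W$ to approach the same point. First we check that there are enough slopes $a$ to use.

\begin{lemma}\label{lemma:coercive}
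Suppose \eqref{A1}. If a potential $V$ has a stationary solution $X$, then $V(x)\ge c|x|-C$ for some $c>0$. In particular, $\dom V^*$ has non-empty interior.
\end{lemma}

\begin{proof}
Otherwise $V$ has an unbounded sublevel set. Then it has a direction of recession, that is, a vector $e\ne0$ with $V(x+e)\le V(x)$ for all $x$ \cite[Section 8]{Rock}. Let $K=G-X$. The test path $y=X+e$ in \eqref{eq:sub} gives $\ip{e}{K_t-K_0}\le0$ for $t>0$. This variable has mean zero, so it vanishes. Thus $e^\top G_t=e^\top(X_t-X_0)$ is bounded in $L^2$, contrary to \eqref{A1}.
\end{proof}

We also recall a fact on gradient flows \cite[Theorems 3.2 and 3.6]{Brezis}. Let $F$ be a proper lower semicontinuous convex function with a minimiser $p$, and let $F(x_0)<\infty$. Then there is a locally absolutely continuous path $x$ on $[0,\infty)$, starting at $x_0$, along which $F$ is non-increasing and
\begin{equation}\label{eq:brezis}
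-\dot x_t\in\partial F(x_t),\qquad|\dot x_t|\le|x_0-p|/t\qquad\text{for almost every }t>0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Suppose that equality holds in \eqref{eq:mono}, so that \eqref{eq:cross} is valid. Let $O_V$ and $O_W$ be the interiors of $\dom V^*$ and $\dom W^*$. They are non-empty by Lemma \ref{lemma:coercive}. Let $a\in O_V$ be a point where $V^*$ is differentiable, and put
$$
p=\nabla V^*(a),\qquad F(z)=V(z)-V(p)-\ip{a}{z-p}.
$$
The function $F$ is non-negative and vanishes only at $p$. By lower semicontinuity and convexity, for every $\delta>0$ there is $c_\delta>0$ such that
\begin{equation}\label{eq:growth}
F(z)\ge c_\delta|z-p|\qquad\text{whenever }|z-p|\ge\delta .
\end{equation}

\textbf{Step 1: linear inputs.} Let $A\in\mathcal F_0$ be any event of positive probability on which $X_0$, $Y_0$, $V(X_0)$ and $W(Y_0)$ are bounded. By \eqref{A3}, we can choose $\omega^k\in A$, outside any given null set, with $\sup_{0\le t\le k}|\omega^k_t-at|<1/k$. By Lemma \ref{lemma:compact} and a diagonal argument, along a subsequence $X(\omega^k)\to x$ and $Y(\omega^k)\to y$ locally uniformly on $[0,\infty)$. Here $x$ and $y$ are solutions with input $at$ for $V$ and $W$ respectively, and $V(x_0)<\infty$. Moreover, by \eqref{eq:cross} and Lemma \ref{lemma:compact}(a) and (c),
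\begin{equation}\label{eq:crosslimit}
a\,dt-dx\in\partial V(y)\,dt .
\end{equation}

The gradient flow of $F$ started at $x_0$ is a solution for $V$ and the input $at$. By Remark \ref{rem:proof} it equals $x$, so $x$ satisfies \eqref{eq:brezis}. Testing \eqref{eq:crosslimit} with the constant path $p$ gives $\int_s^tF(y)\le\int_s^t\ip{p-y}{\dot x}$ for all $0\le s<t$. Hence
$$
F(y_t)\le|y_t-p|\,|x_0-p|/t\qquad\text{for almost every }t>0.
$$
By \eqref{eq:growth} and continuity, $y_t\to p$ as $t\to\infty$. The same argument with $x$ in place of $y$ shows that $x_t\to p$.

\textbf{Step 2: the potentials agree.} Let $z\in\dom W$. Lemma \ref{lemma:energy}, applied to the solution $y$ and the constant path $z$, gives
$$
\int_0^T\big(W(y_t)-W(z)-\ip{a}{y_t-z}\big)\,dt\le\tfrac12|y_0-z|^2 .
$$
Divide by $T$ and let $T\to\infty$. Lower semicontinuity gives $W(p)-W(z)\le\ip{a}{p-z}$. That is, $a\in\partial W(p)$, or equivalently $p\in\partial W^*(a)$.

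We have shown that $\nabla V^*(a)\in\partial W^*(a)$ for almost every $a\in O_V$. The convex set $\dom W^*$ therefore contains a dense subset of $O_V$, whence $O_V\subset O_W$. By symmetry, $O_V=O_W$. On this open convex set, $V^*$ and $W^*$ are locally Lipschitz and have the same gradient almost everywhere, so they differ by a constant. A lower semicontinuous proper convex function whose domain has interior points is determined by its restriction to that interior \cite[Corollary 7.3.4]{Rock}. Hence $V^*=W^*-c$ everywhere, and $V=W+c$.

\textbf{Step 3: the solutions agree.} Now $|X_t-Y_t|$ is non-increasing by Remark \ref{rem:proof}. As it is also stationary, it is almost surely constant in $t$. If $\p(X_0\ne Y_0)>0$, we may choose $A\subset\{|X_0-Y_0|\ge\delta\}$ in Step 1, for some $\delta>0$. Then $|x_t-y_t|\ge\delta$ for all $t$, although both paths tend to $p$. Thus $X=Y$.

\textbf{Step 4: the consequences.} Let $V$ and $W$ be $G$-potentials of $\mu$, with stationary laws $\nu$ and $\rho$ as in \eqref{eq:fit}. Then
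$$
\int V\,d\rho\le\int V\,d\mu=\int V\,d\nu,\qquad\int W\,d\nu\le\int W\,d\mu=\int W\,d\rho .
$$
So equality holds in \eqref{eq:mono}, which proves (1). Equality also holds when $V=W$ and when $\nu=\rho$. This proves (2), apart from the claim that $\nu\in\mathcal P$. If $\nu$ were concentrated on a hyperplane $\{\ip{e}{x}=b\}$, then $X$ would also be a stationary solution for $V+(\ip{e}{\cdot}-b)^2$. Since $\dom V$ has interior points, this potential does not differ from $V$ by a constant, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
By Lemma \ref{lemma:apriori}, $\mu_k\in\mathcal P$ for large $k$. The potentials $V_{\mu_k}$ and their stationary solutions satisfy \eqref{eq:approx1} by \eqref{eq:fit}. They satisfy \eqref{eq:approx2} because $\E\phi_j(U_0^k)\le\int\phi_j\,d\mu_k\to\int\phi_j\,d\mu$. By Proposition \ref{prop:limit} and Theorem \ref{thm:unique}, every subsequence has a further subsequence that epi-converges to $V_\mu$. Hence the whole sequence does. Locally uniform convergence is (E2). At an interior point $x$ of $\dom V_\mu$, it implies that the sets $\partial V_{\mu_k}(x)$ are eventually non-empty and uniformly bounded, and that all their limit points lie in $\partial V_\mu(x)$.
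\end{proof}

\begin{proof}[Proof of Corollary \ref{kor:estimator}]
By Theorem \ref{thm:unique}, $\nu\in\mathcal P$ and $V=V_\nu$. The ergodic theorem gives $\Was(\mu_N,\nu)\to0$ almost surely, so Theorem \ref{thm:cont} applies.

For the last claim, fix the observations. Let $\hat U$ and $\hat\nu$ be the stationary solution and the stationary law of $\hat V_N$. Let $W$ be the largest convex function that agrees with $\hat V_N$ at $x_1,\ldots,x_N$. It is a polyhedral potential whose domain is the convex hull of these points, and $W\ge\hat V_N$. By \eqref{eq:fit},
$$
\int W\,d\hat\nu\le\int W\,d\mu_N=\int\hat V_N\,d\mu_N=\int\hat V_N\,d\hat\nu .
$$
Thus $W=\hat V_N$ holds $\hat\nu$-almost everywhere. It follows from \eqref{eq:sub} that $\hat U$ is also a stationary solution for $W$. By Theorem \ref{thm:unique} the two potentials differ by a constant, which is zero because they agree at $x_1$.
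\end{proof}

\subsection{Proof of Corollary \ref{kor:fbm}}\label{subsec:p6}

\begin{proof}[Proof of Corollary \ref{kor:fbm}]
Conditions \eqref{A1}--\eqref{A3} are preserved by invertible linear maps, so we may take $\sigma=I$. Then $\E(a^\top G_t)^2=\sum_ia_i^2t^{2H_i}$, which gives \eqref{A1} and the hypothesis of Theorem \ref{thm:holder}. For $\beta<\min_iH_i$, the variable $[G]_\beta$ has moments of all orders by Fernique's theorem, which gives \eqref{A2}.

The support property is well known (cf.\ \cite{GRS}), and we recall the argument. By the Mandelbrot--Van Ness representation \cite{MVN}, for $t\ge0$,
$$
B_t^{H_i}=P^i_t+c_i\int_0^t(t-s)^{H_i-1/2}\,dB^i_s .
$$
Here $c_i>0$, the $B^i$ are independent two-sided Brownian motions, and $P^i$ is continuous with $P_0^i=0$. Both $P^i$ and the past of $B^{H_i}$ are functions of $(B_s^i)_{s\le0}$, and the integral term is independent of them. The Cameron--Martin space of the integral term on $[0,T]$ contains $t^{H_i+1/2}q(t)$ for every polynomial $q$. These functions are dense among the continuous functions vanishing at $0$, so the integral term has full support in that space. This proves \eqref{A3}.

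By Theorem \ref{thm:unique}(2), applied to $V(x)=\frac12x^\top\Theta x$, we have $\mathcal O=S^n_+$. The remaining claims follow from Theorems \ref{thm:linear}, \ref{thm:exist} and \ref{thm:unique}.
\end{proof}

\end{document}
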